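\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\BB}{\mathcal B}
\newcommand{\MM}{\mathcal M}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\YY}{\mathc\alpha}
\renewcommand{\YY}{\mathcal Y}
\newcommand{\ent}[2]{D(#1\|#2)}
\newcommand{\entA}[3]{D_{#1}(#2\|#3)}

\title[Exact superadditivity for free fermions]{Exact superadditivity and quasi-factorization of the relative entropy for free fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Superadditivity of the relative entropy normally needs a correction that grows with the correlations of the reference state. We prove that free fermions need none. If $\sigma$ is any fermionic Gaussian state and $\rho$ is any even state, then $\ent\rho\sigma\ge\sum_i\ent{\rho_{A_i}}{\sigma_{A_i}}$ for all disjoint regions $A_i$. Consequently, Gaussian states minimize the mutual information among even states with a given two-point function. We deduce that every translation-invariant even lattice state, interacting or not, whose momentum distribution jumps across a Fermi surface violates the area law by at least a logarithm.

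For even states and a Gibbs state of a quadratic Hamiltonian, we also prove quasi-factorization into single-site conditional relative entropies. If the one-particle energies and the number of modes per site are bounded, the constant is $O(1+\beta)$ at every inverse temperature $\beta$, for every system size and lattice dimension. This bounds the log-Sobolev constant of the heat-bath dynamics on even states. Finally, for full-rank Gaussian references, we compute the optimal quasi-factorization constant with fermionic side information, for arbitrary weighted regions. It can be exponentially small in $\beta$.
\end{abstract}

\maketitle

\section{Introduction}

A positive log-Sobolev constant, uniform in the system size, guarantees that a dissipative many-body evolution approaches equilibrium rapidly. For classical lattice systems, such a constant can be obtained by bounding the entropy of the whole system by conditional entropies of its parts \cite{cesi,dpp}. Bounds of this kind are called \emph{quasi-factorizations}.

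Capel, Lucia and P\'erez-Garc\'ia \cite{clp} brought this strategy to quantum systems by means of the \emph{conditional relative entropy}
\[
\entA A\rho\sigma=\ent\rho\sigma-\ent{\rho_{A^c}}{\sigma_{A^c}} .
\]
They considered two types of inequalities, one for two overlapping regions of a system $\Lambda=ABC$ and one for single sites:
\begin{align}
(1-\xi(\sigma))\,\ent\rho\sigma&\le \entA{AB}\rho\sigma+\entA{BC}\rho\sigma,\label{eq:ov}\\
\ent\rho\sigma&\le C(\sigma)\sum_{x\in\Lambda}\entA x\rho\sigma.\label{eq:nonov}
\end{align}
They derived \eqref{eq:ov} from the approximate superadditivity of \cite{super}, with
\[
\xi(\sigma)=2\big\|(\sigma_A\otimes\sigma_C)^{-1/2}\sigma_{AC}(\sigma_A\otimes\sigma_C)^{-1/2}-1\big\|_\infty .
\]
They proved \eqref{eq:nonov}, with $C(\sigma)=1$, for product states. This gave a log-Sobolev constant of at least $1/2$ for the heat-bath dynamics with product fixed point, and they asked what happens for correlated fixed points.

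The subsequent work is reviewed in \cite{review}. For non-commuting spin chains, the heat-bath dynamics has a log-Sobolev constant at least of order $1/\log|\Lambda|$ by \cite{cps}, and a size-independent one by \cite{ggw}. For another Gibbs sampler, size-independent constants were obtained in \cite{cdl} for chains and, at high temperature, in any dimension. These results rest on some form of decay of correlations. The constants of superadditivity have also been studied through Brascamp--Lieb duality \cite{bsw}.

The purpose of this paper is to show that, for a basic class of non-commuting systems, no decay of correlations is needed. Our reference state $\sigma$ is a fermionic Gaussian (quasi-free) state, such as the Gibbs state of a quadratic Hamiltonian. The state $\rho$ is only assumed to be even, as the parity superselection rule demands. Our main result, Theorem \ref{thm:super}, is that
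\begin{equation}\label{eq:main}
\boxed{\ \ent\rho\sigma\ \ge\ \sum_i\ent{\rho_{A_i}}{\sigma_{A_i}}\quad\text{for all disjoint regions }A_1,\dots,A_n.\ }
\end{equation}
Thus \eqref{eq:ov} holds with $\xi=0$, whatever the temperature, the range of the couplings and the shape of the regions. For a classical distribution, \eqref{eq:main} can hold for all $\rho$ only if the regions are independent. The inequality extends to free Fermi fields (Corollary \ref{cor:field}). It was known for special pairs of regions in the vacuum, as a consequence of the Markov property on null planes \cite{ctt}.

Since $\rho$ need not be Gaussian, \eqref{eq:main} also gives information about interacting systems. Among even states with a given two-point function, the Gaussian one has the least mutual information (Corollary \ref{cor:mi}). Equivalently, the relative entropy of non-Gaussianity is superadditive. Gottlieb and Mauser \cite{gm} proved this for subsystems that are uncorrelated at the one-particle level. A simple consequence is that every even state satisfies
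\[
I_\rho(A:B)\ge4\sum_{x\in A,\,y\in B}|\rho(a_x^*a_y)|^2 ,
\]
whereas the usual bound \cite{wvhc} controls one correlator at a time. From this we obtain an $L^{d-1}\log L$ lower bound on the entropy of a cube, for every translation-invariant even state whose momentum distribution has a Fermi-surface jump (Theorem \ref{thm:fermi}). Such growth was proved for free fermions in \cite{wolf,gk,lss}. For interacting Fermi liquids it was predicted in \cite{swingle,dsy}, and we know of no earlier proof. The jump is a hypothesis: we do not establish it for any interacting model.

Two further theorems concern families of more than two regions, again for Gaussian $\sigma$ and even $\rho$. Theorem \ref{thm:complete} determines the optimal constant for arbitrary weighted regions in the presence of a side system, when $\sigma$ has full rank. It is an eigenvalue of an explicit one-particle matrix, and can be of order $e^{-\beta}$. Theorem \ref{thm:sites} shows that, without a side system, \eqref{eq:nonov} holds with $C(\sigma)=10m(4+\beta\varepsilon)$. Here $m$ bounds the number of modes per site and $\varepsilon$ bounds the one-particle energies. This answers the heat-bath question of \cite{clp} for free fermions at all positive temperatures. Earlier mixing results for free and weakly interacting fermions \cite{tpk,cm,tz} concern different generators.

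We prove \eqref{eq:main} by integrating an inequality for Fisher information along the Fermi Ornstein--Uhlenbeck semigroup \cite{cm}. This general method was used classically in \cite{cce}, for the tracial state of a Clifford algebra in \cite{cl}, and with the bosonic heat semigroup in \cite{dt}. The new ingredient is a variational formula with two quadratic forms. Disjoint regions are orthogonal for the first form because they involve different modes, and for the second because odd operators anticommute.

Section \ref{sec:prelim} contains the preliminaries, and Section \ref{sec:formula} the variational formula. The quasi-factorization results are proved in Section \ref{sec:qf}. Section \ref{sec:lattice} applies them to the log-Sobolev constant and to the area law. We finish with some open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\Lambda$ be a finite set of sites. Each site carries between $1$ and $m$ fermionic modes, and there are $M$ modes in total. We use Majorana operators $c_1,\dots,c_{2M}$ with
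\[
c_j^*=c_j,\qquad \{c_j,c_l\}=\delta_{jl},
\]
and put $c(v)=\sum_jv_jc_j$ for $v\in\mathbb C^{2M}$. For $A\subseteq\Lambda$, we write $j\in A$ if $c_j$ belongs to a site of $A$, and $A^c=\Lambda\setminus A$. Juxtaposition of sets denotes disjoint union.

The $c_j$ with $j\in A$ generate a full matrix algebra $\BB_A$, which carries its standard trace. An operator is \emph{even} or \emph{odd} if it is fixed or negated by the automorphism $\Theta:c_j\mapsto-c_j$, and \emph{homogeneous} in either case. Let $A$ and $B$ be disjoint. Then even elements of $\BB_A$ commute with $\BB_B$, and odd elements of $\BB_A$ anticommute with odd elements of $\BB_B$. The trace of $\BB_{AB}$ factorizes on products $ab$ with $a\in\BB_A$, $b\in\BB_B$.

We identify a state with its density matrix and write $\rho(Y)=\tr[\rho Y]$. The marginal $\rho_A\in\BB_A$ is the density of the restriction to $\BB_A$. For even states on disjoint sets, $\rho_A\otimes\rho_B$ denotes the product of the two commuting densities. A \emph{side system} $R$ is a finite, possibly empty, set of additional fermionic modes.

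\subsection{Von Neumann entropy and relative entropy}

We write $S(\rho)=-\tr[\rho\log\rho]$ and $\ent\rho\sigma=\tr[\rho(\log\rho-\log\sigma)]$, with natural logarithms. The relative entropy is jointly convex, lower semicontinuous, and monotone under channels and restrictions \cite{op}. The mutual information is $I_\rho(A:B)=S(\rho_A)+S(\rho_B)-S(\rho_{AB})$. For even states,
\begin{equation}\label{eq:AL}
|S(\rho_{AB})-S(\rho_B)|\le S(\rho_A).
\end{equation}
Indeed, a Jordan--Wigner transformation identifies the even parts of $\BB_A$ and $\BB_B$ with those of two tensor factors, so subadditivity and the Araki--Lieb inequality apply.

For states on $\Lambda R$ and $A\subseteq\Lambda$, the conditional relative entropy is
\[
\entA A\rho\omega=\ent\rho\omega-\ent{\rho_{A^cR}}{\omega_{A^cR}} .
\]

\subsection{Gaussian states}\label{sec:gauss}

The following facts are standard \cite{araki}. The \emph{covariance} of a state $\sigma$ is the matrix $\Sigma_{jl}=\sigma(c_jc_l)$. It satisfies $0\le\Sigma\le1$ and $\Sigma+\Sigma^T=1$. Each such matrix is the covariance of exactly one \emph{Gaussian} state, that is, an even state obeying Wick's rule. The marginal $\sigma_A$ of a Gaussian state is Gaussian, and its covariance is the principal block $\Sigma_A$.

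There is an orthonormal eigenbasis $e_k$ of $\Sigma$, indexed by $k=\pm1,\dots,\pm M$, with $e_{-k}=\overline{e_k}$ and eigenvalues $s_{-k}=1-s_k$. The \emph{normal modes} $b_k=c(e_k)$ satisfy $b_{-k}=b_k^*$, and $b_1,\dots,b_M$ are canonical annihilation operators. In terms of them,
\[
\sigma=\prod_{k=1}^M\sigma_k,\qquad \sigma_k=s_kb_k^*b_k+(1-s_k)b_kb_k^*,\qquad S(\sigma)=-\tr[\Sigma\log\Sigma].
\]
Let $s_*$ be the least eigenvalue of $\Sigma$. The state has full rank if and only if $s_*>0$, and then
\begin{equation}\label{eq:modular}
\sigma b_k=\frac{1-s_k}{s_k}\,b_k\sigma .
\end{equation}
Sums over $k$ include both signs unless a range is displayed.

The Gibbs state of a quadratic Hamiltonian $\sum_{k=1}^M\varepsilon_kb_k^*b_k$ at inverse temperature $\beta$ is Gaussian, with
\[
s_*=(1+e^{\beta\varepsilon})^{-1},\qquad\varepsilon=\max_k|\varepsilon_k| .
\]
If the hopping and pairing amplitudes at each site are uniformly summable, $\varepsilon$ is bounded independently of $\Lambda$.

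\subsection{Classical case}

Suppose that a positive distribution $\sigma$ of two finite random variables satisfies \eqref{eq:main} for all $\rho$. Testing on point masses gives $\sigma(a,b)\le\sigma(a)\sigma(b)$, so $\sigma$ is a product. Gaussian measures are no exception. If two standard normal variables have correlation $r\in(0,1)$, shifting both by $1$ gives relative entropy $1/(1+r)$, while each marginal contributes $1/2$. The fermionic counterpart of this shift would be an odd perturbation of the state.

\section{A formula for the relative entropy of the marginals}\label{sec:formula}

In this section, $\sigma$ is a full-rank Gaussian state on $\Lambda$, $\rho$ is a full-rank even state on $\Lambda R$, and $\omega=\sigma\otimes\rho_R$.

\subsection{A semigroup that commutes with all restrictions}

On $\BB_{\Lambda R}$, define
\begin{align*}
\MM(Y)&=\sum_{j,l\in\Lambda}\Sigma_{jl}\Big(c_j\Theta(Y)c_l-\tfrac12\{c_jc_l,Y\}\Big)\\
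&=\sum_k(1-s_k)\Big(b_k^*\Theta(Y)b_k-\tfrac12\{b_k^*b_k,Y\}\Big).
\end{align*}
The two expressions agree because $\sum_k(1-s_k)\overline{(e_k)_j}(e_k)_l=(1-\Sigma)_{lj}=\Sigma_{jl}$. Since $\Theta$ is conjugation by the parity unitary, $\MM$ is a Lindblad generator, and it commutes with $\Theta$. We put $\rho_t=e^{t\MM^*}(\rho)$.

\begin{lemma}\label{lem:flow}
The states $\rho_t$ are even, have full rank and converge to $\omega$. Their marginal on $R$ is constant. For every $B\subseteq\Lambda$, the marginal $(\rho_t)_{BR}$ evolves under the generator built in the same way from $\sigma_B$.
\end{lemma}

\begin{proof}
For even $\eta$ we have $\MM^*(\eta)=\sum_k(1-s_k)(b_k\eta b_k^*-\frac12\{b_k^*b_k,\eta\})$. By \eqref{eq:modular},
\[
\MM^*(\omega)=\omega\sum_k\big(s_kb_kb_k^*-(1-s_k)b_k^*b_k\big)=0,
\]
as the terms $k$ and $-k$ cancel. Hence a bound $\rho\ge\delta\omega$ with $\delta>0$ is preserved in time.

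Let $Y=c_JY_R$, where $c_J$ is a product of distinct Majorana operators of $\Lambda$ with index set $J$, and $Y_R\in\BB_R$ is homogeneous. Put $\chi_l=-1$ for $l\in J$ and $\chi_l=1$ otherwise. Then $\Theta(Y)c_l=\chi_lc_lY$ and $Yc_jc_l=\chi_j\chi_lc_jc_lY$, so
\[
\MM(Y)=\sum_{j,l}\big(\chi_l-\tfrac12-\tfrac12\chi_j\chi_l\big)\Sigma_{jl}c_jc_lY .
\]
The operator $\Sigma_{jl}c_jc_l$ is symmetric in $j,l$ and equals $1/4$ for $j=l$. The coefficient may therefore be replaced by its symmetrization $-\frac12(1-\chi_j)(1-\chi_l)$, which gives
\begin{equation}\label{eq:monomial}
\MM(Y)=-\frac{|J|}2\,Y-2\sum_{j,l\in J,\ j\ne l}\Sigma_{jl}\,c_jc_lY .
\end{equation}
Only entries of $\Sigma$ with both indices in $J$ occur. This proves the statements about marginals. The sum in \eqref{eq:monomial} consists of monomials of degree $|J|-2$ in the operators of $\Lambda$. Since $(\rho_t-\omega)(Y_R)=0$, induction on $|J|$ gives $(\rho_t-\omega)(c_JY_R)\to0$.
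\end{proof}

\subsection{The variational formula}

Choose an eigenbasis $|\mu\rangle$ of $\rho$ consisting of vectors of definite parity, with eigenvalues $r_\mu$. To each triple $(k,\mu,\nu)$ associate
\begin{equation}\label{eq:pq}
\begin{gathered}
W=|\langle\mu|b_k|\nu\rangle|^2,\qquad p=(1-s_k)r_\nu,\qquad q=s_kr_\mu,\\
p'=r_\nu,\qquad q'=s_k(r_\mu+r_\nu).
\end{gathered}
\end{equation}
Note that $p-q=p'-q'$. The involution $\iota:(k,\mu,\nu)\mapsto(-k,\nu,\mu)$ preserves $W$ and exchanges $p$ and $q$.

On tuples $Y=(Y_j)_{j=1}^{2M}$ of elements of $\BB_{\Lambda R}$, consider the sesquilinear forms
\begin{align*}
\mathsf P(Y,Y')&=\sum_{j,l}\Sigma_{jl}\,\rho(Y_j^*Y'_l),&
\mathsf Q(Y,Y')&=\sum_{j,l}\Sigma_{lj}\,\rho(Y'_lY_j^*),\\
\mathsf P'(Y,Y')&=\sum_{j}\rho(Y_j^*Y'_j),&
\mathsf Q'(Y,Y')&=\sum_{j,l}\Sigma_{lj}\,\rho(\{Y_j^*,Y'_l\}).
\end{align*}
With $c=(c_j)$, let $\ell(Y)=2\operatorname{Re}[\mathsf P'(Y,c)-\mathsf Q'(Y,c)]$. For $u\in[0,1]$, put
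\begin{align*}
F_{u,\rho}(Y)&=\ell(Y)-u\,\mathsf P(Y,Y)-(1-u)\,\mathsf Q(Y,Y),\\
F'_{u,\rho}(Y)&=\ell(Y)-u\,\mathsf P'(Y,Y)-(1-u)\,\mathsf Q'(Y,Y).
\end{align*}
Let $\YY_B$ be the space of tuples such that $Y_j=0$ for $j\notin B$ and $Y_j$ is an odd element of $\BB_{BR}$ for $j\in B$.

\begin{prop}\label{prop:formula}
For every $B\subseteq\Lambda$,
\begin{align}
\ent{\rho_{BR}}{\omega_{BR}}&=\int_0^\infty dt\int_0^1du\ \max_{Y\in\YY_B}F'_{u,\rho_t}(Y)\label{eq:var1}\\
&=\frac12\int_0^\infty dt\int_0^1du\ \max_{Y\in\YY_B}F_{u,\rho_t}(Y).\label{eq:var2}
\end{align}
\end{prop}

\begin{proof}
First let $B=\Lambda$. By Lemma \ref{lem:flow}, $\ent\rho\omega=\int_0^\infty\mathcal I(\rho_t)\,dt$, where $\mathcal I(\rho)=-\rho(\MM(\log\rho-\log\omega))$. We have $\MM(\log\rho_R)=0$, and \eqref{eq:modular} gives
\[
\MM(\log\sigma)=\sum_k(1-s_k)\log\frac{1-s_k}{s_k}\ b_k^*b_k .
\]
Evaluating in the eigenbasis of $\rho$, and then using $\iota$, we find
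\[
\mathcal I(\rho)=\sum_{k,\mu,\nu}W\,p\log\frac pq=\frac12\sum_{k,\mu,\nu}W\,(p-q)\log\frac pq .
\]
The function $g=\log(p'/q')$ satisfies $g-g\circ\iota=\log(p/q)$. Since $p-q=p'-q'$ changes sign under $\iota$, we also have
\[
\mathcal I(\rho)=\sum_{k,\mu,\nu}W\,(p'-q')\log\frac{p'}{q'} .
\]

As coordinates of a tuple $Y$, use the numbers $y=\langle\mu|\sum_j(e_k)_jY_j|\nu\rangle$. The forms $\mathsf P,\mathsf Q,\mathsf P',\mathsf Q'$ are diagonal in these coordinates, with entries $p,q,p',q'$ respectively. The tuple $c$ has coordinates $z=\langle\mu|b_k|\nu\rangle$. For $p,q>0$,
\[
|z|^2(p-q)\log\frac pq=\int_0^1\max_{y\in\mathbb C}\Big[2(p-q)\operatorname{Re}(\bar yz)-\big(up+(1-u)q\big)|y|^2\Big]du ,
\]
and the same identity holds for $p',q'$. The maximizing $y$ is a multiple of $z$, so the maximizing tuples are odd. Summing over $(k,\mu,\nu)$ proves both formulas for $B=\Lambda$.

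For general $B$, apply this result to $\rho_{BR}$ and $\sigma_B$. By Lemma \ref{lem:flow}, the evolved state is $(\rho_t)_{BR}$. Its four forms are the restrictions to $\YY_B$ of those of $\rho_t$. The same holds for $\ell$, because $\{Y_j^*,c_l\}=0$ whenever $Y\in\YY_B$ and $l\notin B$.
\end{proof}

\section{Quasi-factorization of the relative entropy}\label{sec:qf}

\subsection{Exact superadditivity}

\begin{theorem}\label{thm:super}
Let $\sigma$ be a Gaussian state and $\rho$ an even state on $\Lambda$. For all pairwise disjoint $A_1,\dots,A_n\subseteq\Lambda$,
\[
\ent\rho\sigma\ge\sum_{i=1}^n\ent{\rho_{A_i}}{\sigma_{A_i}} .
\]
In particular, if $\sigma$ has full rank and $\Lambda=ABC$, then
\begin{equation}\label{eq:two}
\ent\rho\sigma\le\entA{AB}\rho\sigma+\entA{BC}\rho\sigma .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that both states have full rank, and take $R$ empty. Let $Y^i\in\YY_{A_i}$, and let $i\ne i'$. The tuples $Y^i$ and $Y^{i'}$ have no nonzero component in common, so $\mathsf P'(Y^i,Y^{i'})=0$. Their entries are odd operators of disjoint regions and therefore anticommute, so $\mathsf Q'(Y^i,Y^{i'})=0$. It follows that, for all $u$ and $t$,
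\[
F'_{u,\rho_t}\Big(\sum_iY^i\Big)=\sum_iF'_{u,\rho_t}(Y^i).
\]
Hence the maximum over $\YY_\Lambda$ is at least the sum of the maxima over the spaces $\YY_{A_i}$. Integrating and using \eqref{eq:var1} proves the inequality. By continuity, it holds for all even $\rho$ when $\sigma$ has full rank.

For general $\sigma$, let $\Phi_t$ be the semigroup of channels of Lemma \ref{lem:flow} for the covariance $1/2$. By \eqref{eq:monomial}, it multiplies the expectation of $c_J$ by $e^{-t|J|/2}$. Thus $\Phi_t\sigma$ is Gaussian with covariance $e^{-t}\Sigma+(1-e^{-t})/2$, and has full rank for $t>0$. By monotonicity and the case already proved,
\[
\ent\rho\sigma\ge\sum_i\ent{(\Phi_t\rho)_{A_i}}{(\Phi_t\sigma)_{A_i}} .
\]
Let $t\to0$ and use lower semicontinuity. Finally, \eqref{eq:two} is the case $A_1=A$, $A_2=C$.
\end{proof}

\begin{cor}\label{cor:field}
Let $\sigma$ be a quasi-free state and $\rho$ an even state of the Clifford $C^*$-algebra of a separable real Hilbert space. Let $V_1,\dots,V_n$ be mutually orthogonal closed subspaces of even or infinite dimension. Then Araki's relative entropy satisfies
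\[
\ent\rho\sigma\ge\sum_i\ent{\rho_{V_i}}{\sigma_{V_i}} .
\]
\end{cor}

\begin{proof}
Take subspaces $V_i'\subseteq V_i$ of finite even dimension. Monotonicity and Theorem \ref{thm:super} give $\ent\rho\sigma\ge\sum_i\ent{\rho_{V_i'}}{\sigma_{V_i'}}$. Let each $V_i'$ increase with dense union in $V_i$. The relative entropies of the restrictions then converge to those on $V_i$ \cite[Chapter 5]{op}.
\end{proof}

This applies, for instance, to disjoint regions of a Cauchy surface for a free Dirac field, with $\sigma$ the vacuum or a thermal state.

\subsection{The optimal constant with a side system}

Let $\sigma$ have full rank and put $K=\Sigma^{-1}$. We write $\Sigma_A^{-1}$ and $K_A^{-1}$ for the inverses of the principal blocks, extended by zero to $\mathbb C^{2M}$.

\begin{theorem}\label{thm:complete}
Let $\sigma$ be a full-rank Gaussian state, and let $w_A\ge0$ for $A\subseteq\Lambda$. The largest $\lambda$ such that
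\begin{equation}\label{eq:complete}
\lambda\,\ent\rho{\sigma\otimes\rho_R}\le\sum_Aw_A\,\entA A\rho{\sigma\otimes\rho_R}
\end{equation}
for every side system $R$ and every even state $\rho$ on $\Lambda R$ is
\[
\lambda_*=\lambda_{\min}\Big(\sum_Aw_A\,K^{1/2}K_A^{-1}K^{1/2}\Big).
\]
Moreover, $\lambda_*\ge\theta s_*/(1-s_*)$, where $\theta=\min_x\sum_{A\ni x}w_A$. For a Gibbs state, this lower bound equals $\theta e^{-\beta\varepsilon}$.
\end{theorem}

\begin{proof}
Let $a=\sum_Aw_A$. Each $K^{1/2}K_A^{-1}K^{1/2}$ is an orthogonal projection, and it is the identity only for $A=\Lambda$. Thus $\lambda_*<a$, except in the trivial case where $w_A=0$ for all $A\ne\Lambda$, which we exclude. Block inversion gives $K-\Sigma_{A^c}^{-1}=KK_A^{-1}K$. Therefore $\lambda\le\lambda_*$ is equivalent to
\begin{equation}\label{eq:onepart}
\sum_Aw_A\Sigma_{A^c}^{-1}\le(a-\lambda)\Sigma^{-1}.
\end{equation}
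With $\omega=\sigma\otimes\rho_R$, inequality \eqref{eq:complete} is equivalent to
\begin{equation}\label{eq:BL}
\sum_Aw_A\,\ent{\rho_{A^cR}}{\omega_{A^cR}}\le(a-\lambda)\,\ent\rho\omega .
\end{equation}

\emph{Sufficiency.} Take $\lambda=\lambda_*$ and $\eta_B=w_{B^c}/(a-\lambda)$. For vectors $v_B$ supported in $B$, put $v=\sum_B\eta_Bv_B$ and $z=\Sigma v$. The Cauchy--Schwarz inequality gives
\[
\langle v,\Sigma v\rangle=\sum_B\eta_B\langle z,v_B\rangle\le\Big(\sum_B\eta_B\langle z,\Sigma_B^{-1}z\rangle\Big)^{1/2}\Big(\sum_B\eta_B\langle v_B,\Sigma v_B\rangle\Big)^{1/2}.
\]
By \eqref{eq:onepart}, the first factor is at most $\langle v,\Sigma v\rangle^{1/2}$. Hence
\begin{equation}\label{eq:dual}
\langle v,\Sigma v\rangle\le\sum_B\eta_B\langle v_B,\Sigma v_B\rangle .
\end{equation}

Each term $\ent{\rho_{BR}}{\omega_{BR}}=S(\rho_R)-S(\rho_{BR})-\rho(\log\sigma_B)$ is continuous in $\rho$, so we may assume that $\rho$ has full rank. For a tuple $Y$, let $v^{\mu\nu}$ be the vector with entries $\langle\mu|Y_j|\nu\rangle$. Then
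\[
\mathsf P(Y,Y)=\sum_{\mu,\nu}r_\nu\langle v^{\mu\nu},\Sigma v^{\mu\nu}\rangle,\qquad
\mathsf Q(Y,Y)=\sum_{\mu,\nu}r_\mu\langle\overline{v^{\mu\nu}},\Sigma\,\overline{v^{\mu\nu}}\rangle .
\]
Apply \eqref{eq:dual} to each term. Since $\ell$ is real-linear, we obtain
\[
F_{u,\rho}\Big(\sum_B\eta_BY^B\Big)\ge\sum_B\eta_BF_{u,\rho}(Y^B)\qquad\text{for all }Y^B\in\YY_B .
\]
The same holds for each $\rho_t$. Maximizing and using \eqref{eq:var2} proves \eqref{eq:BL}.

\emph{Necessity.} Let $R$ be one mode whose covariance $\Sigma_R$ has unit eigenvectors $f,\bar f$ with eigenvalues $\tau,1-\tau\in(0,1)$. Given $v\in\mathbb C^{2M}$, put $X=vf^*+fv^*$. For small real $\delta$, the matrix $\Sigma\oplus\Sigma_R+\delta(X-X^T)$ is the covariance of a Gaussian state $\rho$ with $\rho_\Lambda=\sigma$. Let $g(s,\tau)=(\log s-\log\tau)/(s-\tau)$, and let $v_B$ be the restriction of $v$ to $B$. Expanding the Gaussian entropy to second order gives
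\begin{align*}
\ent{\rho_{BR}}{\omega_{BR}}&=I_\rho(B:R)\\
&=\delta^2\Big[\langle v_B,g(\Sigma_B,\tau)v_B\rangle+\langle\bar v_B,g(\Sigma_B,1-\tau)\bar v_B\rangle\Big]+O(\delta^3).
\end{align*}
Divide by $\delta^2\log(1/\tau)$, let $\delta\to0$, and then let $\tau\to0$. The limit is $\langle v,\Sigma_B^{-1}v\rangle$. Thus \eqref{eq:BL} implies \eqref{eq:onepart}.

For the last assertion, $K_A^{-1}$ is at least $s_*$ times the coordinate projection onto $A$. Hence $\sum_Aw_AK_A^{-1}\ge\theta s_*$, and it remains to use $K\ge(1-s_*)^{-1}$.
\end{proof}

\begin{remark}\label{rem:gap}
Condition \eqref{eq:onepart} has the same form as the criterion for classical Gaussian measures \cite{cce}. So a side system restores the classical dependence on correlations. For example, take two sites with Hamiltonian $a_1^*a_2+a_2^*a_1$ and weight one on each site. The matrix $K$ has eigenvalues $1+e^{\pm\beta}$ and diagonal blocks $1+\cosh\beta$, whence
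\[
\lambda_*=\frac2{1+e^\beta}.
\]
Without a side system, the same inequality holds with $\lambda=1$ by Theorem \ref{thm:super}. No argument that remains valid with arbitrary side systems could therefore prove that theorem.
\end{remark}

\subsection{Quasi-factorization into single sites}

By Remark \ref{rem:gap}, the constant of Theorem \ref{thm:complete} can deteriorate exponentially with $\beta$. For single sites and no side system, the loss is at most linear.

\begin{theorem}\label{thm:sites}
Let $\sigma$ be a full-rank Gaussian state on $\Lambda$, with at most $m$ modes per site. Every even state $\rho$ satisfies
\[
\ent\rho\sigma\le10\,m\Big(2+\log\frac2{s_*}\Big)\sum_{x\in\Lambda}\entA x\rho\sigma .
\]
For a Gibbs state, the constant is at most $10m(4+\beta\varepsilon)$.
\end{theorem}

By continuity we may assume that $\rho$ has full rank. The proof has three steps. We first bound $\entA x\rho\sigma$ from below by a quadratic form in the Majorana operators at $x$. The sum over sites is then a trace, which can be computed in the normal modes. In these modes $\sigma$ is a product, and a logarithmic Sobolev inequality applies. A quadratic energy also serves as an intermediate quantity in \cite{cps}.

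Let $\sigma|i\rangle=\lambda_i|i\rangle$ and $\rho|\nu\rangle=r_\nu|\nu\rangle$, and write $X_{i\nu}=\langle i|X|\nu\rangle$. For $t>0$, define
\begin{align*}
N_t(X)&=\sigma(XX^*)+t\rho(X^*X)=\sum_{i,\nu}(\lambda_i+tr_\nu)|X_{i\nu}|^2,\\
\widetilde N_t(X)&=\sum_{i,\nu}\frac{\lambda_i\,tr_\nu}{\lambda_i+tr_\nu}|X_{i\nu}|^2 .
\end{align*}
Define an operator $X_t$ and a Hermitian quadratic form $\QQ$ on $\BB_\Lambda$ by
\[
(X_t)_{i\nu}=\frac{r_\nu\langle i|\nu\rangle}{\lambda_i+tr_\nu},\qquad
\QQ(Y)=\int_0^\infty\widetilde N_t([Y,X_t])\,dt .
\]

\begin{step}\label{step1}
For every unitary $U\in\BB_A$, we have $\entA A\rho\sigma\ge\QQ(U)$.
\end{step}

\begin{proof}
We start from the resolvent representation behind Petz's proof of monotonicity, as used in \cite{cv}. Completing the square gives
\[
2\operatorname{Re}\rho(X)-N_t(X)=N_t(X_t)-N_t(X_t-X).
\]
The scalar identity $\int_0^\infty\big(\frac{r^2}{\lambda+tr}-\frac r{1+t}\big)dt=r\log\frac r\lambda$ then yields
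\[
\ent\rho\sigma=\int_0^\infty\Big(\max_{X\in\BB_\Lambda}\big[2\operatorname{Re}\rho(X)-N_t(X)\big]-\frac1{1+t}\Big)dt .
\]
For the marginals on $A^c$, the same formula holds with the maximum restricted to $\BB_{A^c}$. Let $X_t'$ be the restricted maximizer and put $V_t=X_t-X_t'$. Subtracting the two formulas gives
\[
\entA A\rho\sigma=\int_0^\infty N_t(V_t)\,dt .
\]
The maximized functional is strictly concave and $\Theta$-invariant, so $X_t'$ is even and commutes with $U$. Hence $[U,X_t]=-V_tU+UV_t$. Applying $\frac{ab}{a+b}|x+y|^2\le a|x|^2+b|y|^2$ to each matrix entry, we get
\[
\widetilde N_t([U,X_t])\le\sigma(V_tUU^*V_t^*)+t\rho(V_t^*U^*UV_t)=N_t(V_t).\qedhere
\]
\end{proof}

Put $\nabla_k\psi=\sqrt{1-s_k}\,b_k\psi-\sqrt{s_k}\,\psi b_k$. In the notation of \eqref{eq:pq}, let
\[
\mathcal E=\sum_k\|\nabla_k\sqrt\rho\,\|_2^2=\sum_{k,\mu,\nu}W\,(\sqrt p-\sqrt q)^2 .
\]

\begin{step}\label{step2}
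We have $\sum_j\QQ(c_j)\ge\mathcal E/10$.
\end{step}

\begin{proof}
The left-hand side is the trace of the Hermitian form $v\mapsto\QQ(c(v))$, so it equals $\sum_k\QQ(b_k)$. The definition of $X_t$ can be read in two ways:
\[
X_t|\nu\rangle=r_\nu(\sigma+tr_\nu)^{-1}|\nu\rangle,\qquad \langle i|X_t=\langle i|\,\rho(\lambda_i+t\rho)^{-1}.
\]
Together with \eqref{eq:modular}, and with $y=s_k\lambda_i/t$, these give
\[
t\,\langle i|[b_k,X_t]|\nu\rangle=\langle i|\Big(\frac{(1-s_k)r_\nu}{y+(1-s_k)r_\nu}-\frac{s_k\rho}{y+s_k\rho}\Big)b_k|\nu\rangle .
\]
For each $i$ separately, change variables from $t$ to $y$. The measure $\frac{\lambda_itr_\nu}{\lambda_i+tr_\nu}\frac{dt}{t^2}$ becomes $\frac{r_\nu\,dy}{y+s_kr_\nu}$, and $\lambda_i$ no longer appears. The sum over $i$ is now the squared norm of a vector, which we evaluate in the eigenbasis of $\rho$:
\[
\QQ(b_k)=\sum_{\mu,\nu}W\int_0^\infty\frac{r_\nu}{y+s_kr_\nu}\Big(\frac p{y+p}-\frac q{y+q}\Big)^2dy .
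\]
The first factor equals $p/((1-s_k)y+s_kp)$, which is at least $p/(y+p)$. Sum over $k$ and symmetrize with $\iota$ to obtain
\[
\sum_k\QQ(b_k)\ge\frac12\sum_{k,\mu,\nu}W\int_0^\infty\Big(\frac p{y+p}+\frac q{y+q}\Big)\frac{y^2(p-q)^2}{(y+p)^2(y+q)^2}\,dy .
\]
The expression in parentheses is at least $y(p+q)/((y+p)(y+q))$, and $(y+p)(y+q)\le(y+\frac{p+q}2)^2$. So the integral is at least
\[
(p+q)(p-q)^2\int_0^\infty\frac{y^3\,dy}{(y+\frac{p+q}2)^6}=\frac{(p-q)^2}{5(p+q)}\ge\frac15(\sqrt p-\sqrt q)^2 .\qedhere
\]
\end{proof}

The last step is a logarithmic Sobolev inequality for independent fermionic modes. Related hypercontractive estimates are in \cite{lr,tpk}. To obtain an explicit constant, we use the following theorem of Ricard and Xu, stated here for matrix algebras and Schatten norms.

\begin{lemma}[\cite{rx}]\label{lem:rx}
Let $\sigma$ be a full-rank state and $E$ a $\sigma$-preserving conditional expectation onto a unital $*$-subalgebra. For every matrix $a$ and $1<\gamma\le2$,
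\[
\|\sigma^{1/\gamma}a\|_\gamma^2\ge\|\sigma^{1/\gamma}E(a)\|_\gamma^2+(\gamma-1)\|\sigma^{1/\gamma}(a-E(a))\|_\gamma^2 .
\]
\end{lemma}

\begin{step}\label{step3}
With $\kappa=2+\log(2/s_*)$, we have $\ent\rho\sigma\le\kappa\,\mathcal E$.
\end{step}

\begin{proof}
For $1\le k\le M$, let $\BB^{(k)}$ be the algebra generated by the normal modes other than $b_{\pm k}$. Let $\Pi_k$ be the Hilbert--Schmidt projection onto $\sigma^{1/2}\BB^{(k)}=\sigma_k^{1/2}\BB^{(k)}$. The algebra of mode $k$ has the orthonormal basis
\[
f_0=\sigma_k^{1/2},\qquad f_1=\sqrt{1-s_k}\,b_k^*b_k-\sqrt{s_k}\,b_kb_k^*,\qquad f_2=b_k,\qquad f_3=b_k^* .
\]
A homogeneous operator $\psi$ has an orthogonal expansion $\psi=\sum_{i=0}^3f_i\psi_i$ with homogeneous $\psi_i\in\BB^{(k)}$, and $\Pi_k\psi=f_0\psi_0$. If $\psi$ is even, direct multiplication gives
\[
\nabla_k\psi=f_2\psi_1+f_0\psi_3,\qquad\nabla_{-k}\psi=-f_3\psi_1+f_0\psi_2 .
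\]
In that case $\|\psi-\Pi_k\psi\|_2^2\le\|\nabla_k\psi\|_2^2+\|\nabla_{-k}\psi\|_2^2$. It therefore suffices to show, for all homogeneous $\psi$, that
\begin{equation}\label{eq:lsi}
\Ent(\psi):=\|\psi\|_2^2\,D\Big(\frac{\psi\psi^*}{\|\psi\|_2^2}\,\Big\|\,\sigma\Big)\le\kappa\sum_{k=1}^M\|\psi-\Pi_k\psi\|_2^2 ,
\end{equation}
where $\Ent(0)=0$.

We use induction on $M$, the case $M=0$ being trivial. Expand $\psi$ in the last mode and put $\psi'=\psi-\Pi_M\psi$. By \eqref{eq:modular}, the modular group of $\sigma$ leaves $\BB^{(M)}$ invariant. So there is a $\sigma$-preserving conditional expectation $E$ onto it, and $\Pi_M(\sigma^{1/2}a)=\sigma^{1/2}E(a)$. Apply Lemma \ref{lem:rx} to $a=\sigma^{-1/2}\psi$. Equality holds at $\gamma=2$, and
\[
\frac d{d\gamma}\big\|\sigma^{1/\gamma-1/2}\psi\big\|_\gamma^2\,\Big|_{\gamma=2}=\frac12\Ent(\psi).
\]
Comparing left derivatives at $\gamma=2$ gives
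\begin{equation}\label{eq:rothaus}
\Ent(\psi)\le\Ent(\psi_0)+\Ent(\psi')+2\|\psi'\|_2^2 .
\end{equation}
Here $\Ent(\psi_i)$ refers to the first $M-1$ modes, and we used $\Ent(f_0\psi_0)=\Ent(\psi_0)$.

Let $\eta$ be an even state, and denote marginals on $\BB^{(M)}$ by a tilde. By \eqref{eq:AL},
\[
\ent\eta\sigma-\ent{\tilde\eta}{\tilde\sigma}=S(\tilde\eta)-S(\eta)-\eta(\log\sigma_M)\le\log(2/s_*).
\]
The marginal of the even operator $\psi'\psi'^*$ is $\sum_{i=1}^3\psi_i\psi_i^*$. Convexity of the relative entropy now gives
\[
\Ent(\psi')\le\log(2/s_*)\,\|\psi'\|_2^2+\sum_{i=1}^3\Ent(\psi_i).
\]
With \eqref{eq:rothaus}, this yields $\Ent(\psi)\le\kappa\|\psi'\|_2^2+\sum_{i=0}^3\Ent(\psi_i)$. For $k<M$ we have $\|\psi-\Pi_k\psi\|_2^2=\sum_i\|\psi_i-\Pi_k\psi_i\|_2^2$. The induction hypothesis for the $\psi_i$ thus proves \eqref{eq:lsi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sites}]
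Each $\sqrt2\,c_j$ is unitary, so Step \ref{step1} gives $\entA x\rho\sigma\ge2\QQ(c_j)$ for every $j$ at the site $x$. There are at most $2m$ such indices. By Steps \ref{step2} and \ref{step3},
\[
\sum_x\entA x\rho\sigma\ge\frac1m\sum_j\QQ(c_j)\ge\frac{\mathcal E}{10m}\ge\frac{\ent\rho\sigma}{10m\kappa}.
\]
For a Gibbs state, $\kappa\le2+\log4+\beta\varepsilon\le4+\beta\varepsilon$.
\end{proof}

\section{Fermionic lattices: log-Sobolev constant and area law}\label{sec:lattice}

\subsection{The heat-bath dynamics}

The heat-bath update of a region $A$ discards it and applies the Petz recovery map:
\[
\mathbb E_A^*(\rho)=\sigma^{1/2}\sigma_{A^c}^{-1/2}\rho_{A^c}\,\sigma_{A^c}^{-1/2}\sigma^{1/2}.
\]
This channel fixes $\sigma$ and preserves evenness. For $\mathcal L^*=\sum_Aw_A(\mathbb E_A^*-\mathrm{id})$, we define the log-Sobolev constant with the normalization of \cite{clp},
\[
\alpha(\mathcal L^*)=\inf_\rho\frac{-\tr[\mathcal L^*(\rho)(\log\rho-\log\sigma)]}{2\,\ent\rho\sigma},
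\]
where the infimum is over full-rank \emph{even} states $\rho\ne\sigma$.

\begin{theorem}\label{thm:lsi}
Let $\sigma$ be the Gibbs state at inverse temperature $\beta<\infty$ of a quadratic Hamiltonian, with one-particle energies bounded by $\varepsilon$ and at most $m$ modes per site.
\begin{enumerate}
\item For $\mathcal L^*=\sum_x(\mathbb E_x^*-\mathrm{id})$, we have $\alpha(\mathcal L^*)\ge\dfrac1{20m(4+\beta\varepsilon)}$.
\item For $\mathcal L^*=\mathbb E_{AB}^*+\mathbb E_{BC}^*-2\,\mathrm{id}$ with $\Lambda=ABC$, we have $\alpha(\mathcal L^*)\ge1/2$.
\item For arbitrary weights, $\alpha(\mathcal L^*)\ge\lambda_*/2\ge\theta e^{-\beta\varepsilon}/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
As in \cite{bclpr}, each local entropy production dominates the conditional relative entropy:
\begin{align*}
\tr[(\rho-\mathbb E_A^*\rho)(\log\rho-\log\sigma)]&=\ent\rho\sigma-\ent{\mathbb E_A^*\rho}\sigma+\ent{\mathbb E_A^*\rho}\rho\\
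&\ge\entA A\rho\sigma ,
\end{align*}
because $\ent{\mathbb E_A^*\rho}\sigma\le\ent{\rho_{A^c}}{\sigma_{A^c}}$ by monotonicity. Sum over the regions, and apply Theorem \ref{thm:sites}, \ref{thm:super} or \ref{thm:complete}, respectively.
\end{proof}

Since $\ent\rho\sigma\le M\log(1/s_*)\le M(1+\beta\varepsilon)$, Pinsker's inequality gives
\[
\|e^{t\mathcal L^*}(\rho)-\sigma\|_1\le\sqrt{2M(1+\beta\varepsilon)}\ e^{-\alpha(\mathcal L^*)t}
\]
for every even initial state. Neither an energy gap nor translation invariance is needed.

\subsection{Mutual information of interacting states}

For an even state $\rho$, let $\rho^G$ be the Gaussian state with the same covariance. It is well known that $\rho^G$ has the largest entropy compatible with that covariance. We now see that it also has the smallest correlations.

\begin{cor}\label{cor:mi}
Let $\rho$ be an even state and $\Lambda=A_1\cdots A_n$. Then
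\[
\sum_iS(\rho_{A_i})-S(\rho)\ge\sum_iS(\rho^G_{A_i})-S(\rho^G).
\]
In particular, for disjoint $A,B\subseteq\Lambda$,
\begin{equation}\label{eq:mi}
I_\rho(A:B)\ge I_{\rho^G}(A:B)\ge4\sum_{x\in A,\,y\in B}\big(|\rho(a_x^*a_y)|^2+|\rho(a_xa_y)|^2\big),
\end{equation}
where $a_x$ and $a_y$ run over the annihilation operators of the modes in $A$ and $B$.
\end{cor}

\begin{proof}
A normal mode that is surely empty or surely occupied in $\rho^G$ has the same property in $\rho$. So the support of $\rho^G$ contains that of $\rho$. On this support, $\log\rho^G$ is a quadratic operator plus a constant. Hence $\ent\rho{\rho^G}=S(\rho^G)-S(\rho)$, and likewise for each marginal. The first claim is Theorem \ref{thm:super} with $\sigma=\rho^G$.

For the last inequality, let $\Sigma$ be the covariance on $AB$, put $\Sigma'=\Sigma_A\oplus\Sigma_B$, and let $h$ be the binary entropy. The function $h(s)+2s^2$ is concave on $[0,1]$, so its trace does not decrease under the pinching $\Sigma\mapsto\Sigma'$. Therefore
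\[
I_{\rho^G}(A:B)=\tfrac12\tr[h(\Sigma')-h(\Sigma)]\ge\tr[\Sigma^2-\Sigma'^2]=2\sum_{j\in A,\,l\in B}|\Sigma_{jl}|^2 .
\]
Passing to the orthonormal basis of creation and annihilation operators gives \eqref{eq:mi}.
\end{proof}

Now let $\rho$ be a translation-invariant even state of fermions on $\mathbb Z^d$, with finitely many modes per site. Let $a_x$ be the annihilation operators of one species. Its \emph{momentum distribution} is the function $n:\mathbb T^d\to[0,1]$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, defined by
\[
G(z):=\rho(a_0^*a_z)=\int_{\mathbb T^d}n(\mathbf k)\,e^{i\mathbf k\cdot z}\,\frac{d\mathbf k}{(2\pi)^d}.
\]
In a Fermi liquid at zero temperature, $n$ jumps across the Fermi surface by the quasiparticle weight.

\begin{theorem}\label{thm:fermi}
Let $\rho$ be a translation-invariant even state on $\mathbb Z^d$. Suppose that $k_1\mapsto n(k_1,\mathbf k_\perp)$ has a jump discontinuity of size at least $Z>0$ for every $\mathbf k_\perp$ in a set $\Omega\subseteq\mathbb T^{d-1}$ of Lebesgue measure $|\Omega|>0$, with $|\Omega|=1$ if $d=1$. Then the cubes $\Lambda_L=\{1,\dots,L\}^d$ satisfy
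\[
\liminf_{L\to\infty}\frac{S(\rho_{\Lambda_L})}{L^{d-1}\log L}\ge\frac{2Z^2|\Omega|}{\pi(2\pi)^d}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:AL}, $2S(\rho_{\Lambda_L})\ge I_\rho(\Lambda_L:B)$ for every finite $B$ disjoint from $\Lambda_L$. Apply \eqref{eq:mi} and let $B$ increase to the complement of $\Lambda_L$. At least $L^{d-1}\min(|z_1|,L)$ points of $\Lambda_L$ leave the cube under translation by $z$. Hence
\[
S(\rho_{\Lambda_L})\ge2L^{d-1}\sum_z|G(z)|^2\min(|z_1|,L).
\]
What remains is a Fourier estimate of the kind used for free fermions \cite{wolf,gk}. We have
\[
\min(|z_1|,L)\ge\frac1\pi\int_{2/L}^\infty|e^{iz_1\delta}-1|^2\,\frac{d\delta}{\delta^2},
\]
since the integral over $(0,\infty)$ equals $\pi|z_1|$, and the displayed integral is at most $2L$. By Parseval's identity,
\[
S(\rho_{\Lambda_L})\ge\frac2\pi L^{d-1}\int_{2/L}^\infty\frac{\Delta(\delta)}{\delta^2}\,d\delta,\qquad
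\Delta(\delta)=\int_{\mathbb T^d}|n(k_1+\delta,\mathbf k_\perp)-n(\mathbf k)|^2\frac{d\mathbf k}{(2\pi)^d}.
\]
For $\mathbf k_\perp\in\Omega$, the interval of length $\delta$ to the left of the jump contributes at least $(Z^2-o(1))\delta$ to the integral over $k_1$. Fatou's lemma gives $\liminf_{\delta\downarrow0}\Delta(\delta)/\delta\ge Z^2|\Omega|/(2\pi)^d$, and the claim follows.
\end{proof}

For a pure state, $S(\rho_{\Lambda_L})$ is the entanglement entropy. For a mixed state, the proof gives the same lower bound for half the mutual information between the cube and its complement.

\section{Conclusions}

On even states, the relative entropy with respect to a fermionic Gaussian state is exactly superadditive. This removes the error term from the two-region quasi-factorization. It also bounds the mutual information of an interacting state from below in terms of its two-point function. With a side system the correlations of the reference state matter again, and the optimal constant is a one-particle eigenvalue.

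For three or more sites and no side system, we have not found the optimal constant. In particular, we do not know whether the factor $\beta$ in Theorem \ref{thm:sites} is necessary.

\begin{problem}
Does $\ent\rho\sigma\le\sum_x\entA x\rho\sigma$ hold for every full-rank Gaussian $\sigma$ and every even $\rho$?
\end{problem}

A positive answer would extend the bound $1/2$ of \cite{clp} for the single-site heat-bath dynamics to all free fermions. The proof of Theorem \ref{thm:super} does not apply, because odd operators of overlapping regions need not anticommute.

All our quasi-factorization results require a Gaussian reference state, which enters through Lemma \ref{lem:flow} and through the normal modes.

\begin{problem}
For Gibbs states of weakly interacting fermions at a fixed temperature, does \eqref{eq:ov} hold on even states with an error $\xi$ that tends to zero with the interaction strength, uniformly in the regions and in the volume?
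\end{problem}

\begin{thebibliography}{99}

\bibitem{araki} H. Araki, On quasifree states of CAR and Bogoliubov automorphisms, Publ. RIMS 6 (1970/71).

\bibitem{bclpr} I. Bardet, \'A. Capel, A. Lucia, D. P\'erez-Garc\'ia and C. Rouz\'e, On the modified logarithmic Sobolev inequality for the heat-bath dynamics for 1D systems, J. Math. Phys. 62 (2021).

\bibitem{bsw} M. Berta, D. Sutter and M. Walter, Quantum Brascamp--Lieb dualities, arXiv:1909.02383.

\bibitem{clp} \'A. Capel, A. Lucia and D. P\'erez-Garc\'ia, Quantum conditional relative entropy and quasi-factorization of the relative entropy, arXiv:1804.09525.

\bibitem{super} \'A. Capel, A. Lucia and D. P\'erez-Garc\'ia, Superadditivity of quantum relative entropy for general states, arXiv:1705.03521.

\bibitem{cps} \'A. Capel, D. P\'erez-Garc\'ia and M. Scandi, Modified logarithmic Sobolev inequality for 1D non-commuting Hamiltonians, arXiv:2610.03683.

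\bibitem{cce} E. A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, Geom. Funct. Anal. 19 (2009).

\bibitem{cl} E. A. Carlen and E. H. Lieb, Brascamp--Lieb inequalities for non-commutative integration, Doc. Math. 13 (2008).

\bibitem{cm} E. A. Carlen and J. Maas, Gradient flow and entropy inequalities for quantum Markov semigroups with detailed balance, J. Funct. Anal. 273 (2017).

\bibitem{cv} E. A. Carlen and A. Vershynina, Recovery map stability for the data processing inequality, arXiv:1710.02409.

\bibitem{ctt} H. Casini, E. Test\'e and G. Torroba, Modular Hamiltonians on the null plane and the Markov property of the vacuum state, J. Phys. A 50 (2017).

\bibitem{cesi} F. Cesi, Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields, Probab. Theory Related Fields 120 (2001).

\bibitem{cdl} H. Chen, Z. Ding and J. Lu, Size-independent logarithmic Sobolev inequalities for quantum Gibbs samplers, arXiv:2610.31571.

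\bibitem{dpp} P. Dai Pra, A. M. Paganoni and G. Posta, Entropy inequalities for unbounded spin systems, Ann. Probab. 30 (2002).

\bibitem{dt} G. De Palma and D. Trevisan, The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems, arXiv:2105.05627.

\bibitem{dsy} W. Ding, A. Seidel and K. Yang, Entanglement entropy of Fermi liquids via multidimensional bosonization, Phys. Rev. X 2 (2012).

\bibitem{ggw} L. Gao, J. Guo and S. Wang, Complete modified logarithmic Sobolev inequalities for one-dimensional quantum spin chain, arXiv:2610.28600.

\bibitem{gk} D. Gioev and I. Klich, Entanglement entropy of fermions in any dimension and the Widom conjecture, Phys. Rev. Lett. 96 (2006).

\bibitem{gm} A. D. Gottlieb and N. J. Mauser, Properties of nonfreeness: an entropy measure of electron correlation, Int. J. Quantum Inf. 5 (2007).

\bibitem{lr} H. H. Lee and \'E. Ricard, Hypercontractivity on the $q$-Araki--Woods algebras, Comm. Math. Phys. 305 (2011).

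\bibitem{lss} H. Leschke, A. V. Sobolev and W. Spitzer, Scaling of R\'enyi entanglement entropies of the free Fermi-gas ground state: a rigorous proof, Phys. Rev. Lett. 112 (2014).

\bibitem{review} A. Lucia and \'A. Capel, Quantum conditional relative entropy and quasi-factorization, arXiv:2611.27769.

\bibitem{op} M. Ohya and D. Petz, \emph{Quantum Entropy and Its Use}, Springer, 1993.

\bibitem{rx} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality, Ann. Probab. 44 (2016).

\bibitem{swingle} B. Swingle, Conformal field theory approach to Fermi liquids and other highly entangled states, Phys. Rev. B 86 (2012).

\bibitem{tpk} K. Temme, F. Pastawski and M. J. Kastoryano, Hypercontractivity of quasi-free quantum semigroups, J. Phys. A 47 (2014).

\bibitem{tz} Y. Tong and Y. Zhan, Fast mixing of weakly interacting fermionic systems at any temperature, PRX Quantum 6 (2025).

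\bibitem{wolf} M. M. Wolf, Violation of the entropic area law for fermions, Phys. Rev. Lett. 96 (2006).

\bibitem{wvhc} M. M. Wolf, F. Verstraete, M. B. Hastings and J. I. Cirac, Area laws in quantum systems: mutual information and correlations, Phys. Rev. Lett. 100 (2008).

\end{thebibliography}

\end{document}
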